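# Sparse Updates Can Improve Generalization: Dimension Dependence of Nonconvex Randomized Subspace Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing risk bounds treat the restriction of gradient steps to random subspaces as a statistical cost, or at best as neutral. We show that it can be a large gain. We consider $N$ samples of a $C^2$, $L$-smooth, possibly nonconvex loss on $\mathbb R^d$ whose per-sample gradients differ by at most $G$. We run full-batch randomized subspace descent with uniformly random subspaces of any rank $r\le d/2$, step size $1/(100L)$, and a randomized test that stops when the training gradient is small. No noise is added to the updates.

For nonnegative losses and fixed problem constants, the output approaches population stationarity once $N\gg\sqrt d$. If the population risk is $\mu$-Polyak–Łojasiewicz with a unique minimizer, $\kappa=L/\mu$, and $N\gtrsim\kappa^2$, the excess risk is $\widetilde O\big(\frac{G^2}{\mu}(\frac1N+\frac{\kappa^3d}{N^2})\big)$ with probability $0.9$.

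For $\kappa\gtrsim\log^2N$ we prove two lower bounds, valid for all iterates and every constant step size at most $1/L$. If $d\gtrsim N\log N$, gradient descent and isotropic coordinate or block sampling can have excess risk $\Omega(G^2/\mu)$. If $\kappa N\log N\lesssim d\le N^2$, the term $d/N^2$ is unavoidable for uniformly random subspaces, up to logarithms and powers of $\kappa$.

## 1 Introduction

Many large-scale training methods update only a coordinate, a block, or a random subspace at each step. Liang et al. [1] unify them as randomized subspace descent (RSD). They describe a sampling law by its coverage $\alpha$, the expected fraction of the space that one step updates, and ask what reduced coverage does to population risk. Their convex bounds carry a mild penalty for small $\alpha$. Their nonconvex bound needs a Polyak–Łojasiewicz (PŁ) condition on the empirical risk, and it depends on inverse-curvature moments of the unknown output.

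That analysis gives the runs on two neighboring datasets the same subspace draws. It therefore cannot use the randomness of the draws to hide a training example. This suggests the opposite question:

*Can reduced coverage lower population risk, and by how much?*

Three obstacles arise. *(i)* Without convexity, two runs with shared draws can separate exponentially fast. *(ii)* The usual analysis of noisy gradient methods does not apply. A projected gradient $\Pi g$ lies on the sphere with diameter $[0,g]$, so different gradients give mutually singular one-step laws. *(iii)* To show a real gain, one needs a problem on which gradient descent (GD) fails at every stopping time.

Table 1: Worst-case excess risk in units of $G^2/\mu$ under Assumptions 4.1–4.3, for $\kappa\asymp\log^2N$ and $N\log^3N\lesssim d\le N^2$. Bounds hold with probability $0.9$. Step sizes and stopping rules are as in Theorems 4.7 and 4.9.

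| Sampling | Coverage $\alpha$ | Excess risk |
|---|---|---|
| Full gradient (GD) | $1$ | $\Omega(1)$ |
| Coordinates or blocks | any | $\Omega(1)$ |
| Uniformly random (Haar) subspaces | any $r/d\le1/2$ | $\widetilde\Theta(d/N^2)$ |

For (i) and (ii), we tilt the law of each subspace so that it pulls the two runs together, and we pay for the tilt by integration by parts. For (iii), we build a loss on which descent writes the training set into an error-correcting code and then falls into a trap keyed to that codeword. Our contributions, all for smooth losses with bounded gradient differences, are as follows.

- **Haar subspaces give nonconvex stability.** For $r\le d/2$ and step sizes at most $1/(100L)$, the sensitivity of stopped RSD to one example grows at most as the square root of the horizon. For nonnegative losses, this gives population stationarity from $O(\sqrt d)$ samples at fixed accuracy and problem constants (Theorems 4.4 and 4.6).
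- **A population PŁ condition gives the rate $1/N+d/N^2$.** We assume a unique population minimizer and $N\gtrsim\kappa^2$, and we allow spurious empirical minima. The rate is sharp up to logarithms in the regime of Table 1 (Theorems 4.7 and 4.9).
- **Coverage does not determine nonconvex risk.** On one problem with $d\asymp N\log N$, Haar sampling has excess risk $\widetilde O(G^2/(\mu N))$. On the same problem, GD and coordinate sampling of equal coverage have excess risk $\Omega(G^2/\mu)$ (Corollary 4.10).

## 2 Related work

**Randomized Subspace Descent.** Nesterov [2] and Kozak et al. [3] analyze the convergence of coordinate and Haar sampling. Stability bounds appear in [4, 5] for coordinates and in [1] for isotropic subspaces. None of these bounds improves on the corresponding bound for GD.

**Stability-based Generalization Analysis.** Nonconvex stability arguments with shared randomness use rapidly decaying steps [6, 7] or curvature of the empirical risk [1, 8]. Uniform convergence of gradients applies once $N$ is of order $d$, up to logarithms [9]. Injected Gaussian noise gives stability without convexity [10], and it underlies the square-root savings of adaptive data analysis [11]. Our results obtain such a saving from exact orthogonal projections, with training risk that never increases. They concern methods that use only the full empirical risk. One-pass stochastic gradient descent uses individual examples and has dimension-free guarantees [12].

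**Intrinsic Privacy of Random Projections.** The idea that a random projection can hide a record goes back at least to Blocki et al. [13]. Hu et al. [14] prove privacy for a Wishart projection of a normalized vector, and Wang and Tang [15] study the intrinsic privacy of zeroth-order estimators. Gupta et al. [16] show that zeroth-order descent is not private in general, using the fact that its noise vanishes with the gradient. The same fact motivates our stopping rule. We make no privacy claim.

**Proof Techniques.** Cancelling part of a perturbation by shifting the noise, and bounding the rest by a Lipschitz constant, follows Hairer and Mattingly [17]; see also [18]. Codebooks of bad directions, and encoding the sample in the iterate, come from lower bounds for nonsmooth convex learning [19–22]. Our additions are the control on the subspace law and a smooth tree encoder that tolerates the projection noise.

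## 3 Preliminaries

Vector norms are Euclidean. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 3.1 Problem formulation

Let $\mathcal S=(\xi_1,\dots,\xi_N)$ be an i.i.d. sample with $N\ge2$. The population and empirical risks are
$$F(x)=\mathbb E f(x;\xi),\qquad F_{\mathcal S}(x)=\frac1N\sum_{n=1}^Nf(x;\xi_n),$$
and $F$ is assumed finite. The gradient gap is $\Delta=\nabla F_{\mathcal S}-\nabla F$. When $F$ has a minimizer $x^\star$, the excess risk is $\mathcal R(x)=F(x)-F(x^\star)$.

### 3.2 Algorithm

Starting from a deterministic $x^0$, RSD iterates
$$x^{t+1}=x^t-\eta\,\Pi_tg_t,\qquad g_t=\nabla F_{\mathcal S}(x^t).\tag{1}$$
The $\Pi_t$ are i.i.d. orthogonal projectors, independent of the data, with $\mathbb E\Pi_t=\alpha I$ and $\alpha>0$. We compare two families.

**Coordinate sampling.** Each $\Pi_t$ is diagonal. This includes GD, randomized coordinate descent, and uniform sampling from any partition into blocks.

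**Haar sampling.** Each $\Pi_t$ projects onto a uniformly random $r$-dimensional subspace, so $\alpha=r/d$.

The stopping rule uses the function $\chi$ equal to $1$ on $[0,1]$, to $\cos^2(\frac\pi2(u-1))$ for $u\in[1,2]$, and to $0$ on $[2,\infty)$. It is $C^1$ and satisfies $(\chi')^2=\pi^2\chi(1-\chi)$.

**Algorithm 1** Stopped RSD

**Require:** $x^0$, rank $r\le d/2$, step size $\eta\le1/(100L)$, tolerance $\varepsilon>0$, cap $T\le\infty$.

1. For $t=0,1,\dots$ while $t<T$:
   - With probability $\alpha\chi(\|g_t\|/\varepsilon)$, set $\sigma=t$ and return $x^t$.
   - Otherwise take step (1) with Haar sampling.
2. If the cap is reached, set $\sigma=T$ and return $x^T$.

The output $\mathcal A(\mathcal S)=x^\sigma$ is an iterate of the unmodified recursion (1).

### 3.3 Stability and generalization

Let $\mathcal S^{(1)}$ be $\mathcal S$ with $\xi_1$ replaced by an independent copy $\xi_1'$. Define $\epsilon_{\rm gen}=\mathbb E[F(x^\sigma)-F_{\mathcal S}(x^\sigma)]$. Exchangeability gives the standard identity
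$$\epsilon_{\rm gen}=\mathbb E\big[f(\mathcal A(\mathcal S^{(1)});\xi_1)-f(\mathcal A(\mathcal S);\xi_1)\big].\tag{2}$$
Only the two output laws enter (2), so the runs need not share their subspaces.

## 4 Theoretical results

### 4.1 Basic assumptions

**Assumption 4.1 (Smoothness).** Each $f(\cdot;\xi)$ is $C^2$, with Hessian of operator norm at most $L$.

**Assumption 4.2 (Bounded gradient differences).** For some $G>0$ and all $x,\xi,\xi'$, we have $\|\nabla f(x;\xi)-\nabla f(x;\xi')\|\le G$.

These two assumptions hold throughout. The next is used only where stated.

**Assumption 4.3 (Population PŁ).** $F$ has a unique minimizer $x^\star$, and $\|\nabla F(x)\|^2\ge2\mu\mathcal R(x)$ for all $x$, with $\mu>0$. We write $\kappa=L/\mu$.

Assumption 4.3 implies the quadratic growth bound $\mathcal R(x)\ge\frac\mu2\|x-x^\star\|^2$ [23, Theorem 2 and its proof].

### 4.2 General nonconvex case

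**Theorem 4.4 (Nonconvex stability).** *Fix two datasets that differ in one example, and run Algorithm 1 with $T<\infty$. For every $\Lambda$-Lipschitz $C^1$ function $\phi:\mathbb R^d\to[0,B]$,*
$$\big|\mathbb E\phi(\mathcal A(\mathcal S))-\mathbb E\phi(\mathcal A(\mathcal S^{(1)}))\big|\le\frac{CG\sqrt{\alpha T}}{N}\Big(\frac{B\sqrt d}{\varepsilon}+\eta\Lambda\Big).$$
*If the losses are $\Lambda$-Lipschitz with values in $[0,B]$, the same bound holds for $|\epsilon_{\rm gen}|$.*

*Remark 4.5 (Intuition for the square root).* Over $1/\alpha$ steps, one example contributes a drift of order $\eta G/N$. Over the same period, Haar projections produce fluctuations of order $\eta\|g_t\|/\sqrt d$ in every direction. These hide the example when $N\gg G\sqrt d/\|g_t\|$. Coordinate sampling produces no fluctuation in a coordinate whose partial derivative is zero.

**Theorem 4.6 (Population stationarity).** *Suppose the losses are nonnegative. Run Algorithm 1 with $T=\infty$ and*
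$$\varepsilon^2=\frac{G^2\sqrt d}{N}+\Big(\frac{G^4F(x^0)\,d}{\eta N^2}\Big)^{1/3}.$$
*Then $\mathbb E\|\nabla F(x^\sigma)\|^2\le C\varepsilon^2$ and $\alpha\,\mathbb E\sigma\le2+2F(x^0)/(\eta\varepsilon^2)$.*

### 4.3 Population PŁ case

**Theorem 4.7 (Excess risk).** *There is an absolute constant $C_1$ with the following property. Suppose Assumption 4.3 holds and $N\ge C_1\kappa^2$. Put $\ell=1+\log(1+\mu N\mathcal R(x^0)/G^2)$, and run Algorithm 1 with*
$$\eta=\frac1{100L},\qquad T=\Big\lceil\frac{100\,\ell}{\alpha\eta\mu}\Big\rceil,\qquad\varepsilon^2=C_1G^2\Big(\frac1N+\frac{\kappa^2\alpha Td}{N^2}\Big).$$
*With probability at least $0.9$ over the sample and the algorithm,*
$$\mathcal R(x^\sigma)\le\frac{CG^2}{\mu}\Big(\frac1N+\frac{\kappa^3\ell\,d}{N^2}\Big).$$

*Remark 4.8 (Reference scales).* The first term is the classical rate for estimating a mean under quadratic loss. At the other extreme, every stationary point of $F_{\mathcal S}$ has $\mathcal R\le G^2/(2\mu)$, even for a single example. Excess risk of order $G^2/\mu$ therefore means that the sample size has brought no gain.

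**Theorem 4.9 (Lower bounds for all iterates).** *Let $L,G,\mu>0$ satisfy $\kappa\ge C\log^2N$. In each case below there is a problem with nonnegative losses that satisfies Assumptions 4.1–4.3 and $F(x^0)\le CG^2/\mu$. On this problem, for each sampling law of the stated family and each constant step size $\eta\in(0,1/L]$, the iterates (1) satisfy the stated bound with probability at least $0.9$.*

*(i) Coordinate sampling, including GD. If $d\ge CN\log N$, then*
$$\inf_{t\ge0}\mathcal R(x^t)\ge\frac{cG^2}{\mu}.$$

*(ii) Haar sampling of any rank. If $d\ge C\kappa N\log N$, then*
$$\inf_{t\ge0}\mathcal R(x^t)\ge\frac{cG^2}{\mu}\min\Big\{1,\frac{d}{\kappa N^2\log N}\Big\}.$$

The infimum covers every stopping rule, including rules that use validation data. Applying Theorem 4.7 to the problem in (i), where $\ell=O(\log N)$, gives the separation.

**Corollary 4.10 (Equal coverage, different risk).** *For all large $N$ there is a problem with $\kappa\asymp\log^2N$ and $d\asymp N\log N$ on which, for $\eta=1/(100L)$, each of the following holds with probability at least $0.9$:*

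- *Algorithm 1, with any given rank $r\le d/2$ and the parameters of Theorem 4.7, has excess risk at most $C\frac{G^2}{\mu}\frac{\log^8N}{N}$.*
- *Every iterate of GD, or of any given coordinate sampling law, has excess risk at least $cG^2/\mu$.*

*Remark 4.11 (Sample complexity).* By the PŁ inequality, Theorem 4.9 also bounds $\|\nabla F(x^t)\|$ from below. Take $\kappa$ to be a large multiple of $\log^2d$, and ask for $\|\nabla F\|\le cG$ on the class of that theorem. Then Haar sampling has sample complexity $\widetilde\Theta(\sqrt d)$, whereas GD and coordinate sampling need $\widetilde\Omega(d)$ samples. This is consistent with [1], whose empirical PŁ hypothesis we do not impose.

### 4.4 Practical interpretation

One step uses $r$ directional derivatives. The stopping test can be implemented by computing the full gradient with probability $\alpha$, which costs another $r$ on average. Theorem 4.7 thus uses $O(d\kappa\ell)$ directional derivatives in expectation, as many as $O(\kappa\ell)$ steps of GD. In this cost model the statistical gain is free up to constants.

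## 5 Conclusion

Reduced coverage can lower the worst-case sample complexity of smooth nonconvex learning from nearly linear in $d$ to nearly $\sqrt d$. Haar subspaces achieve this gain, and coordinate blocks of the same coverage do not.

**Limitations and future work.** The upper bounds need $\eta\le1/(100L)$, $r\le d/2$, and the stopping test. The Haar bounds match in $N$ and $d$ up to logarithms, but differ by a factor $\kappa^4$. The lower bounds are worst-case constructions with $\kappa\gtrsim\log^2N$. One-sided matrix projections and adaptive optimizers are not covered.

## A Technical lemmas

**Lemma A.1 (Tilting the subspace law).** *Let $1\le r\le d/2$. Let $Z\in\mathbb R^{d\times r}$ be standard Gaussian, and let $\Pi$ project onto its range. For symmetric $A$, put*
$$\dot\Pi_A=(I-\Pi)A\Pi+\Pi A(I-\Pi),\qquad Y_A=\operatorname{tr}(Z^\top AZ)-r\operatorname{tr}A.$$
*Then $\mathbb EY_A=0$ and $\mathbb EY_A^2=2r\|A\|_F^2$. For every vector $g$ and $C^1$ function $u$:*

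1. $\mathbb E\langle\nabla u(\Pi g),\dot\Pi_Ag\rangle=\mathbb E[u(\Pi g)Y_A]$.
2. $\mathbb E\dot\Pi_A=2\beta\,(A-\frac{\operatorname{tr}A}{d}I)$ *for a number* $\beta\ge4\alpha/9$.
3. $\mathbb E\|\dot\Pi_Ag\|^2\le4\alpha\|A\|_F^2\|g\|^2$.

*Proof.* The moments of $Y_A$ are those of a Gaussian quadratic form.

For item 1, let $\Pi^h$ project onto the range of $(I+hA)Z$. It is a smooth function of $(h,\Pi)$ for small $h$, with derivative $\dot\Pi_A$ at $h=0$. The logarithmic derivative of the density of $(I+hA)Z$ at $h=0$ is $Y_A$. Differentiating $\mathbb Eu(\Pi^hg)$ in these two ways gives the identity.

For item 2, orthogonal invariance gives $\mathbb E[\Pi A\Pi]=c_1A+c_2(\operatorname{tr}A)I$. Taking $A=I$ gives $c_1+dc_2=\alpha$. Since $\Pi_{11}\sim\mathrm{Beta}(\frac r2,\frac{d-r}2)$, taking $A=e_1e_1^\top$ gives $c_1+c_2=\frac{r(r+2)}{d(d+2)}$. Hence the formula holds with
$$\beta=dc_2=\alpha(1-\alpha)\frac{d^2}{(d-1)(d+2)}\ge\alpha\cdot\frac12\cdot\frac89.$$

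For item 3, write $\dot\Pi_A=(I-2\Pi)A\Pi+\Pi A$. The matrix $I-2\Pi$ is orthogonal, and $\mathbb E\|\Pi v\|^2=\alpha\|v\|^2$ for fixed $v$. Minkowski's inequality finishes the proof. □

For the next two lemmas, fix $\mathcal S$, $\xi_1'$ and $T<\infty$. For $\theta\in[0,1]$, let $X_\theta$ be the output of Algorithm 1 on $F_\theta=(1-\theta)F_{\mathcal S}+\theta F_{\mathcal S^{(1)}}$. For this run, put $\tau_\theta=\alpha\,\mathbb E\min\{\sigma+1,T\}\le\alpha T$.

**Lemma A.2 (Derivative of the output law).** *For every $\Lambda$-Lipschitz $C^1$ function $\phi$,*
$$\Big|\frac{d}{d\theta}\mathbb E\phi(X_\theta)\Big|\le\frac{CG\sqrt{\tau_\theta}}{N}\Big(\frac{\sqrt d}{\varepsilon}\big(\mathbb E\phi(X_\theta)^2\big)^{1/2}+\eta\Lambda\Big).$$

*Proof.* **Step 1: a representation of the derivative.** At a point $x$, write $g=\nabla F_\theta(x)$, $p=\alpha\chi(\|g\|/\varepsilon)$ and $x^+=x-\eta\Pi g$. Define
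$$u_T(x,\theta)=\phi(x),\qquad u_t(x,\theta)=p\,\phi(x)+(1-p)\,\mathbb Eu_{t+1}(x^+,\theta).$$
These functions are $C^1$, because $\Pi$ ranges over a compact set. Also $u_0(x^0,\theta)=\mathbb E\phi(X_\theta)$.

For a vector $\delta$, let $D_\delta=\partial_\theta+\langle\delta,\nabla_x\rangle$. Put $q=D_\delta g$, $\dot p=D_\delta p$ and $\gamma=G/N$. Assumptions 4.1–4.2 and the identity for $\chi'$ give
$$\|q\|\le L\|\delta\|+\gamma,\qquad\frac{\dot p^2}{p(1-p)}\le\frac{\pi^2\alpha\|q\|^2}{\varepsilon^2}.\tag{3}$$
If $p=0$ then $\dot p=0$, and we read the ratio as zero. The chain rule gives
$$D_\delta u_t=\dot p\,\big(\phi-\mathbb Eu_{t+1}(x^+)\big)+p\langle\nabla\phi,\delta\rangle+(1-p)\,\mathbb E\big[(D_{\delta-\eta\Pi q}u_{t+1})(x^+)\big].$$

Choose the tilt and the next tangent vector as
$$A=\frac{\delta g^\top+g\delta^\top}{18\,\eta\|g\|^2}\ \text{ if }\|g\|\ge\varepsilon,\qquad A=0\ \text{ otherwise},\qquad\delta^+=\delta-\eta\Pi q-\eta\dot\Pi_Ag.$$
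By item 1 of Lemma A.1,
$$\mathbb E\big[(D_{\delta-\eta\Pi q}u_{t+1})(x^+)\big]=\mathbb E\big[(D_{\delta^+}u_{t+1})(x^+)-u_{t+1}(x^+)Y_A\big].$$
Define a score $m$ by $m=\dot p/p$ if the run stops at $x$, and by $m=-\dot p/(1-p)-Y_A$ if it continues. Then
$$\mathbb Em=0,\qquad\mathbb Em^2\le\frac{\dot p^2}{p(1-p)}+2r\|A\|_F^2.\tag{4}$$

Apply this construction along the run, starting from $\delta_0=0$. It produces vectors $\delta_t$ and martingale differences $m_t$, with $m_t=0$ for $t>\sigma$. On $\{\sigma\ge t\}$ with $t<T$, the two identities above say that $D_{\delta_t}u_t(x^t)$ is the conditional expectation of
$$\mathbf 1_{\{\sigma=t\}}\langle\nabla\phi(x^t),\delta_t\rangle+\mathbf 1_{\{\sigma>t\}}D_{\delta_{t+1}}u_{t+1}(x^{t+1})+\phi(X_\theta)\,m_t.$$
All these variables are integrable, since $x^t$ and $\delta_t$ are bounded over a finite horizon. Telescoping gives
$$\frac d{d\theta}\mathbb E\phi(X_\theta)=\mathbb E\langle\nabla\phi(X_\theta),\delta_\sigma\rangle+\mathbb E[\phi(X_\theta)M],\qquad M=\sum_{t<T}m_t.\tag{5}$$

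**Step 2: the tangent vector contracts.** Put $y=\eta\|q\|$, so that $y\le\|\delta\|/100+\eta\gamma$. Suppose first that $\|g\|\ge\varepsilon$. Then $\|A\|_F\le\|\delta\|/(9\eta\|g\|)$. Since $d\ge2$, Lemma A.1 gives
$$\eta\langle\delta,\mathbb E\dot\Pi_Ag\rangle=\frac\beta9\Big(\|\delta\|^2+\Big(1-\frac2d\Big)\frac{\langle\delta,g\rangle^2}{\|g\|^2}\Big)\ge\frac{4\alpha}{81}\|\delta\|^2,\qquad\mathbb E\|\eta\dot\Pi_Ag\|^2\le\frac{4\alpha}{81}\|\delta\|^2.$$
Therefore
$$\begin{aligned}\mathbb E\|\delta^+\|^2-\|\delta\|^2&\le\alpha\Big(2y\|\delta\|-\tfrac8{81}\|\delta\|^2+\big(y+\tfrac29\|\delta\|\big)^2\Big)\\&\le\alpha\big(-0.024\|\delta\|^2+2.5\,\eta\gamma\|\delta\|+\eta^2\gamma^2\big).\end{aligned}$$
If instead $\|g\|<\varepsilon$, then $p=\alpha$ and
$$\mathbb E\|\delta^+\|^2\le\|\delta\|^2+\alpha(2y\|\delta\|+y^2)\le(1+0.51\alpha)\|\delta\|^2+6\alpha\eta^2\gamma^2.$$
In both cases,
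$$(1-p)\,\mathbb E\|\delta^+\|^2\le(1-\alpha/100)\|\delta\|^2+125\,\alpha\eta^2\gamma^2.$$
Let $a_t=\mathbb E[\mathbf 1_{\{\sigma\ge t\}}\|\delta_t\|^2]$. Summing over $t<T$ yields
$$\mathbb E\|\delta_\sigma\|^2\le a_T+\alpha\sum_{t<T}a_t\le C\eta^2\gamma^2\tau_\theta.\tag{6}$$
The first inequality holds because every stopping probability is at most $\alpha$.

**Step 3: the cost of the tilt.** By (3), (4), (6) and $r=\alpha d$,
$$\mathbb EM^2\le\frac{C\alpha}{\varepsilon^2}\sum_{t<T}\Big[\Big(L^2+\frac d{\eta^2}\Big)a_t+\gamma^2\Pr(\sigma\ge t)\Big]\le\frac{Cd\gamma^2\tau_\theta}{\varepsilon^2}.$$
Cauchy–Schwarz in (5) proves the lemma. □

**Lemma A.3 (Running time).** *The expected number of indices $t\le\sigma$ with $t<T$ and $\|g_t\|<\varepsilon$ is at most $1/\alpha$. For nonnegative losses, $\tau_\theta\le2+2F_\theta(x^0)/(\eta\varepsilon^2)$.*

*Proof.* Each such index stops the run with probability $\alpha$, which gives the first claim. By smoothness, an executed step lowers $F_\theta$ by at least $\frac\eta2\|\Pi_tg_t\|^2$, whose conditional mean is $\frac{\alpha\eta}2\|g_t\|^2$. The expected number of executed steps with $\|g_t\|\ge\varepsilon$ is thus at most $2F_\theta(x^0)/(\alpha\eta\varepsilon^2)$. Add the two counts, and add one for the final index. □

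**Lemma A.4 (Generalization of vector averages).** *Let $b(\cdot;\xi)$ be $C^1$, $\Lambda$-Lipschitz vector fields with $\|b\|\le B$ and $\mathbb Eb(x;\xi)=0$ for each $x$. Put $b_{\mathcal S}=\frac1N\sum_nb(\cdot;\xi_n)$. Suppose $T<\infty$ and that, for every $\theta$, the mean of $\tau_\theta$ over the data is at most $\tau$. Then*
$$\mathbb E\|b_{\mathcal S}(x^\sigma)\|^2\le C\Big(\frac{B^2}N+B^2\mathcal I+B\Lambda\mathcal J\Big),\qquad\mathcal I=\frac{\tau dG^2}{N^2\varepsilon^2},\quad\mathcal J=\frac{\eta G\sqrt\tau}{N}.$$

*Proof.* Expectations now include the data. Let $b_-=\frac1N\sum_{n\ge2}b(\cdot;\xi_n)$, and define
$$P(\theta)=\mathbb E\langle b(X_\theta;\xi_1),b_-(X_\theta)\rangle,\qquad Q(\theta)=\mathbb E\|b_-(X_\theta)\|^2,\qquad Q^*=\sup_\theta Q(\theta)\le B^2.$$
Both test functions are $2B\Lambda$-Lipschitz and bounded in absolute value by $B\|b_-\|$. Apply Lemma A.2 conditionally on the data, integrate in $\theta$, and use Cauchy–Schwarz. This shows that $P$ and $Q$ each vary over $[0,1]$ by at most
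$$\Xi=C\big(B\sqrt{Q^*\mathcal I}+B\Lambda\mathcal J\big).$$
We have $P(1)=0$, because $(X_1,b_-)$ is independent of $\xi_1$. By symmetry of the examples,
$$\mathbb E\|b_{\mathcal S}(X_0)\|^2=\mathbb E\langle b(X_0;\xi_1),b_{\mathcal S}(X_0)\rangle\le P(0)+B^2/N\le\Xi+B^2/N.\tag{7}$$
Since $\|b_--b_{\mathcal S}\|\le B/N$, it follows that $Q^*\le Q(0)+\Xi\le3\Xi+4B^2/N$. Young's inequality gives $\Xi\le Q^*/6+C(B^2\mathcal I+B\Lambda\mathcal J)$. Solving these two inequalities for $\Xi$ and substituting in (7) proves the lemma. □

## B Detailed proofs of major theorems

### B.1 Proof of Theorem 4.4

Integrate Lemma A.2 over $\theta\in[0,1]$, using $\tau_\theta\le\alpha T$ and $|\phi|\le B$. The bound on $\epsilon_{\rm gen}$ follows from (2). □

### B.2 Proof of Theorem 4.6

Put $\tau=2+2F(x^0)/(\eta\varepsilon^2)$. By Lemma A.3, the mean of $\tau_\theta$ is at most $\tau$ for every finite cap. Letting the cap grow gives $\alpha\mathbb E\sigma\le\tau$, so the run stops almost surely.

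Apply Lemma A.4 to $b=\nabla f-\nabla F$, with $B=G$ and $\Lambda=2L$. Fatou's lemma removes the cap and gives
$$\mathbb E\|\Delta(x^\sigma)\|^2\le C\Big(\frac{G^4\tau d}{N^2\varepsilon^2}+\frac{G^2\sqrt\tau}{N}\Big).$$
Our choice of $\varepsilon$ ensures $G^4\tau d/N^2\le4\varepsilon^4$, so the right side is at most $C\varepsilon^2$. Finally, $\|g_\sigma\|\le2\varepsilon$, and hence $\|\nabla F(x^\sigma)\|^2\le8\varepsilon^2+2\|\Delta(x^\sigma)\|^2$. □

### B.3 Proof of Theorem 4.7

**Step 1: the relative gradient gap is small.** Write $\Delta_\xi=\nabla f(\cdot;\xi)-\nabla F$, and take
$$b(x;\xi)=\frac{\Delta_\xi(x)-\Delta_\xi(x^\star)}{(\mu^2\|x-x^\star\|^2+\varepsilon^2)^{1/2}}.$$
This field has mean zero, with $B=2\kappa$ and $\Lambda=4L/\varepsilon$. Algorithm 1 with cap $t\le T$ outputs $x^{\sigma\wedge t}$. Lemma A.4 with $\tau=\alpha T$ therefore gives
$$\mathbb E\|b_{\mathcal S}(x^{\sigma\wedge t})\|^2\le C\Big(\frac{\kappa^2}N+\frac{\kappa^2\tau dG^2}{N^2\varepsilon^2}+\frac{\kappa G\sqrt\tau}{N\varepsilon}\Big)\le\frac{C}{\sqrt{C_1}}.$$
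Put $U=\mathcal R+\varepsilon^2/\mu$ and $\zeta=\|\Delta\|^2/(\mu U)$. Quadratic growth gives
$$\zeta(x)\le2\|\Delta(x^\star)\|^2/\varepsilon^2+4\|b_{\mathcal S}(x)\|^2.$$
Since $\mathbb E\|\Delta(x^\star)\|^2\le G^2/N$, a sufficiently large $C_1$ ensures
$$\mathbb E\zeta(x^{\sigma\wedge t})\le1/200\qquad(0\le t\le T).\tag{8}$$

**Step 2: the run stops before the cap.** Condition on the data, on the past, and on step $t$ being executed. Smoothness of $F$ and the identity $2\langle\nabla F,g_t\rangle=\|\nabla F\|^2+\|g_t\|^2-\|\Delta\|^2$ give
$$\mathbb EU(x^{t+1})\le U(x^t)-\frac{\alpha\eta}2\Big(\|\nabla F(x^t)\|^2+\tfrac12\|g_t\|^2-\|\Delta(x^t)\|^2\Big).$$
If $\|g_t\|\ge\varepsilon$, the PŁ inequality shows that the first two terms in parentheses sum to at least $\mu U(x^t)/2$. By concavity of the logarithm,
$$\mathbb E\log U(x^{t+1})-\log U(x^t)\le\frac{\alpha\eta\mu}2\Big(\zeta(x^t)-\tfrac12\mathbf 1_{\{\|g_t\|\ge\varepsilon\}}\Big).$$
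Sum over $t<\sigma$ and take full expectations. Because $U\ge\varepsilon^2/\mu$ and $\varepsilon^2\ge G^2/N$, the total decrease of $\log U$ is at most $\ell$. With (8), this gives
$$\mathbb E\,\#\{t<\sigma:\|g_t\|\ge\varepsilon\}\le\frac{4\ell}{\alpha\eta\mu}+\frac T{100}\le0.05\,T.$$
By Lemma A.3, the remaining steps number at most $1/\alpha\le0.01\,T$ in expectation. Hence $\Pr(\sigma=T)\le0.06$.

**Step 3: the risk at the output.** By (8), $\Pr(\zeta(x^\sigma)>1/2)\le0.01$. Outside the two exceptional events, $\|g_\sigma\|\le2\varepsilon$ and
$$2\mu\mathcal R(x^\sigma)\le8\varepsilon^2+2\|\Delta(x^\sigma)\|^2\le9\varepsilon^2+\mu\mathcal R(x^\sigma).$$
Thus $\mathcal R(x^\sigma)\le9\varepsilon^2/\mu$. Since $\alpha T\le C\kappa\ell$, the theorem follows. □

### B.4 Proof of Theorem 4.9

The construction has one coordinate $z$ that travels slowly toward its optimum. Meanwhile the other coordinates record which examples occurred and encode this record along a binary tree. The codeword at the root switches on a barrier for $z$ that has mean zero in the population. We work at a normalized scale and rescale at the end.

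**Step 1: the losses.** Let $K=2^H\in[2N,4N)$, $R=K^{-1/2}$ and $W=C_WH$, where $C_W$ is a large absolute constant. Take parameters
$$1\le\Gamma\le\sqrt K,\qquad0<\lambda\le\frac1{20W(H+1)},$$
and put $\rho=\Gamma/K\le R$. An example is a uniform index $j\in[K]$. Write $x=(z,w)\in\mathbb R\times\mathbb R^{d-1}$, and set $x^0=0$.

Take a complete binary tree with leaves $[K]$ and root $o$. Each node $v$ owns a separate set of $n_v$ coordinates of $w$, called its register. Leaf $j$ owns the single coordinate $w_j$. A node of height $i\ge1$ has $n_v=6\cdot2^i$. The registers use $D=K(1+6H)$ coordinates, and $D\le d-1$ under either hypothesis of the theorem.

A *pattern* at $v$ is a sign vector $a$ indexed by the leaves below $v$. Assign codewords $u^a\in\{\pm1\}^{n_v}$ so that distinct patterns have codewords differing in at least $n_v/4$ places. At a leaf take $u^a=a$. Elsewhere a greedy choice works, because a Hamming ball of radius $n_v/4$ contains at most a fraction $e^{-n_v/8}\le2^{-2^i}$ of the cube.

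Fix two nondecreasing $C^\infty$ functions $s$ and $\psi$:

- $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$.
- $\psi=0$ on $(-\infty,-4]$, $\psi$ is constant on $[4,\infty)$, and $\psi'\ge1$ on $[-3,3]$.

With sums over the register of $v$, define the *reader* and the *writer*
$$\mathrm{Rd}_{v,a}(w)=s\Big(\frac8{n_v}\sum_ks\Big(\frac{2u^a_kw_k}{R}-1\Big)-7\Big),\qquad\mathrm{Wr}_{v,a}(w)=R^2\sum_k\psi\Big(\frac{u_k^aw_k}R\Big).$$
Both are nonnegative and nondecreasing in each $u_k^aw_k$. The reader equals $1$, with zero gradient, when all $u_k^aw_k\ge R$.

For two distinct patterns at $v$, the inner averages $\frac1{n_v}\sum_ks(\cdot)$ sum to at most $7/4$. At any $w$, at most one such average therefore exceeds $7/8$. All other readers at $v$ vanish at $w$, together with their derivatives.

Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi'(y)=y\,s(y/\rho-1)\,s(4-y/R)$ for $y\ge0$. Writing $v',v''$ for the children of $v$, set
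$$V(w)=C_VH-\sum_{j=1}^K\varphi(w_j)-\sum_{v\text{ internal}}\ \sum_{a=(a',a'')}\mathrm{Rd}_{v',a'}\,\mathrm{Rd}_{v'',a''}\,\mathrm{Wr}_{v,a}.$$
The subtracted terms total at most $CR^2D\le CH$, so an absolute constant $C_V$ gives $0\le V\le C_VH$.

Put $x^\star=(1/\lambda,0)$ and $z_1=1/(4\lambda)+4$. With $\bar a$ the mean of the entries of $a$, define
$$F(x)=\frac\lambda2\|x-x^\star\|^2+s(3-4\lambda z)\,V(w),$$
$$f(x;j)=F(x)-\Gamma\Big(w_j-\frac1K\sum_{i=1}^Kw_i\Big)+\psi(z-z_1)\sum_{a\in\{\pm1\}^K}(a_j-\bar a)\,\mathrm{Rd}_{o,a}(w).$$
Both added terms have mean zero over $j$, so $F$ is the population risk. We call the last term the *trap*.

**Step 2: the assumptions hold.** A reader at $v$ has gradient norm at most $C/(R\sqrt{n_v})$ and Hessian norm at most $C/(R^2n_v)$. A writer at $v$ has value, gradient norm and Hessian norm at most $CR^2n_v$, $CR\sqrt{n_v}$ and $C$, respectively. A child's register has size at least $n_v/12$, and at most one pattern is active at each point. Hence the term of $V$ for node $v$ has gradient norm at most $CR\sqrt{n_v}$ and Hessian norm at most $C$.

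Each coordinate occurs in at most two node terms. Also $|\varphi'|\le4R$ and $|\varphi''|\le C$. Thus $\|\nabla^2V\|\le C$ and $\|\nabla V\|\le C\sqrt H$. Since $\lambda H\le1$, the Hessian of $F$ is bounded by an absolute constant. Since $R^2n_o=6$, the same is true of the value, gradient and Hessian of the trap.

Clearly $x^\star$ is the unique minimizer of $F$, with $F(x^\star)=0$. For $z\ge3/(4\lambda)$, the value and gradient of $F$ are those of its quadratic part, so the PŁ inequality holds there with constant $\lambda$. For smaller $z$ we have $-\partial_zF\ge1-\lambda z\ge1/4$. Moreover, $\partial_kV=0$ unless $k$ is a register coordinate with $|w_k|\le4R$. In this region, therefore,
$$F\le\frac{\|\nabla F\|^2}{2\lambda}+8\lambda R^2D+C_VH\le\frac{C\|\nabla F\|^2}{\lambda}.$$
So Assumptions 4.1–4.3 hold with $(L,G,\mu)=(C_0,\,C_0\Gamma,\,\lambda/C_0)$, for an absolute constant $C_0\ge1$. Until Step 5, let $\eta\le1/C_0$.

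**Step 3: a good event.** For $z$ and for each register coordinate, we write the update as
$$x_k^{t+1}=x_k^t-h_{k,t}\,\partial_kF_{\mathcal S}(x^t)+e_{k,t},\tag{9}$$
where, for each $k$, the $h_{k,t}\in[0,1]$ are i.i.d. in $t$ with mean $\alpha\eta$.

For coordinate sampling, take $h_{k,t}=\eta(\Pi_t)_{kk}$ and $e_{k,t}=0$.

For Haar sampling, rotational invariance gives $\Pi_tg_t=\beta_tg_t+\varrho_t\vartheta_t$. Given the past, $\beta_t$ has the law of $\Pi_{11}$, and $\vartheta_t$ is an independent uniform unit vector in $g_t^\perp$. The length satisfies $\varrho_t^2=\beta_t(1-\beta_t)\|g_t\|^2\le\|\Pi_tg_t\|^2$. If $g_t=0$, draw $\beta_t$ independently. Take $h_{k,t}=\eta\beta_t$ and $e_{k,t}=-\eta\varrho_t\vartheta_{t,k}$.

Put $t_0=\lceil2W/(\alpha\eta)\rceil$ and $\nu=\rho/4$. Consider the following events, each required for all $D+1$ coordinates in (9):

- **(E1)** For $i=0,\dots,H$, the sum of $h_{k,t}$ over $it_0\le t<(i+1)t_0$ lies in $[W,4W]$.
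- **(E2)** The sum of $e_{k,t}$ over every finite time interval has absolute value at most $\nu$.

Each sum in (E1) has mean in $[2W,2W+1]$. By Chernoff's bound, (E1) fails with probability at most $2(D+1)(H+1)e^{-cW}\le0.02$.

For coordinate sampling, (E2) always holds, and we take $\Gamma=1$.

For Haar sampling, let $N_j$ count the occurrences of $j$ in $\mathcal S$. The linear term of $F_{\mathcal S}$ has coefficients $-\Gamma(N_j/N-1/K)$, whose expected squared norm is at most $\Gamma^2/N\le4$. With probability at least $0.98$ this squared norm is at most $200$, and then $F_{\mathcal S}(0)-\inf F_{\mathcal S}\le C/\lambda$. Fix such a sample. Each step lowers $F_{\mathcal S}$ by at least $\frac\eta2\|\Pi_tg_t\|^2$, so along every trajectory
$$\sum_{t\ge0}\eta^2\varrho_t^2\le C/\lambda.$$
Given the past and $\beta_t$, the variable $e_{k,t}$ is centered and sub-Gaussian with variance proxy $\eta^2\varrho_t^2/(d-1)$. The maximal inequality for the associated exponential supermartingale gives
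$$\Pr\Big(\sup_n\Big|\sum_{t<n}e_{k,t}\Big|>\frac\nu2\Big)\le2e^{-c\lambda d\rho^2}.$$
Take
$$\Gamma^2=\max\{1,\ CK^2H/(\lambda d)\}.\tag{10}$$
This is at most $K$ when $d\ge CKH/\lambda$. A union bound shows that (E2) fails with conditional probability at most $0.02$. For either family, (E1) and (E2) thus hold together with probability at least $0.9$.

**Step 4: the trajectory is trapped.** Assume (E1) and (E2). Let $\omega_j=1$ if $j$ occurs in $\mathcal S$, and $\omega_j=-1$ otherwise. Since $K\ge2N$,
$$\omega_j\Gamma(N_j/N-1/K)\ge\rho,\qquad\frac1N\sum_n(\omega_{\xi_n}-\bar\omega)=1-\bar\omega\ge1.\tag{11}$$
For $k$ in the register of $v$, put $y_k=u_kw_k$, where $u$ is the codeword of the restriction of $\omega$ to the leaves below $v$. We prove three statements by strong induction on $t$:

- **(a)** $y_k^t\ge-\nu$ for every register coordinate $k$.
- **(b)** $y_k^t\ge R$ if the register of $k$ has height $i$ and $t\ge(i+1)t_0$.
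- **(c)** $z^t\le z_1$. If $t\le(H+1)t_0$, then also $z^t\le1/(4\lambda)$.

They hold at $t=0$. Assume they hold at all times before $t$. At those times we have three facts:

- The factor $s(3-4\lambda z)$ equals $1$ with zero derivative, because $z_1\le1/(2\lambda)$.
- Every reader for a pattern other than the restriction of $\omega$ vanishes with its derivatives. Indeed, by (a) its inner average is at most $3/4$.
- The trap has zero $w$-gradient. Up to time $(H+1)t_0$ its factor $\psi$ is zero by (c). Afterwards the root reader has zero gradient by (b).

Let $\Phi_k=-\partial F_{\mathcal S}/\partial y_k$ be the force on $y_k$. Readers and writers are nonnegative and monotone, and $\varphi'\ge0$ on $[-\rho,\infty)$. Together with (11), this gives
$$\Phi_k\ge-\lambda y_k.\tag{12}$$
If $k$ has height $i$, the time is at least $it_0$, and $y_k\le3R$, we claim that
$$\Phi_k\ge(\rho+y_k)/8>0.\tag{13}$$
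At a leaf, $\Phi_k\ge\rho+\varphi'(y_k)-\lambda y_k$. This implies (13) when $y_k\le2\rho$. It also does so when $2\rho\le y_k\le3R$, where $\varphi'(y_k)=y_k$. At an internal node, both child readers equal $1$ by (b). Hence $\Phi_k\ge R-3\lambda R\ge R/2$, which again implies (13).

We use one elementary observation. Suppose a signed coordinate $y$ is at least $y_*$ at some time, and from then on every drift step satisfies $y+h\Phi\ge\min\{y,y_*\}$. Then $y$ stays at least $y_*-\nu$. To see this, sum (9) from the last time at which $y\ge y_*$, and use (E2).

*Proof of (a).* By (12), $y+h\Phi\ge(1-h\lambda)y\ge\min\{y,0\}$. Apply the observation with $y_*=0$.

*Proof of (b).* Let $t\ge(i+1)t_0$, and suppose that $y_k<2R$ throughout $[it_0,(i+1)t_0]$. For $n$ in this interval, put
$$P_n=\frac\rho2+\sum_{it_0\le m<n}h_{k,m}\Phi_k(x^m).$$
By (a) and (E2), $\rho+y_k^n\ge P_n$. Then (13) gives $P_{n+1}\ge(1+h_{k,n}/8)P_n$. By (E1),
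$$P_{(i+1)t_0}\ge\frac\rho2e^{W/16}\ge3R,$$
because $R/\rho\le2^{H/2}$ and $C_W$ is large. This forces $y_k\ge2R$ at time $(i+1)t_0$, a contradiction.

So $y_k$ reaches $2R$ within the interval. From then on, (12) and (13) give $y+h\Phi\ge\min\{y,2R\}$. The observation yields $y_k^t\ge2R-\nu\ge R$.

*Proof of (c).* The force on $z$ is
$$1-\lambda z-(1-\bar\omega)\,\mathrm{Rd}_{o,\omega}(w)\,\psi'(z-z_1)\le1-\lambda z.$$
If $t\le(H+1)t_0$, sum (9) from the last time at which $z\le0$. This gives $z^t\le4W(H+1)+\nu\le1/(4\lambda)$.

For larger $t$, consider the last time before $t$ at which $z\le z_1-3$. That time is at least $(H+1)t_0$, and its drift step ends at or below $z_1-2$. At all later times before $t$, we have $z\in(z_1-3,z_1]$ and the root reader equals $1$. The force is then nonpositive by (11). Hence $z^t\le z_1-2+\nu\le z_1$, which completes the induction.

In particular $z^t\le1/(2\lambda)$, so $\mathcal R(x^t)\ge1/(8\lambda)$ for all $t$.

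**Step 5: rescaling.** Adding the constant $C\Gamma^2/\lambda$ makes every loss nonnegative and leaves $F(x^0)\le C\Gamma^2/\lambda$. It changes neither the iterates nor the excess risk.

Given target values $L,G,\mu$, take $\lambda=C_0^2/\kappa$. This is admissible because $\kappa\ge C\log^2N$. Replace $f(x;j)$ by $a_0f(b_0x;j)$, where
$$a_0b_0^2=L/C_0,\qquad a_0b_0=G/(C_0\Gamma).$$
The new problem has constants $(L,G,\mu)$ and satisfies $F(x^0)\le CG^2/\mu$. A step size $\eta\le1/L$ corresponds to the normalized step size $a_0b_0^2\eta\le1/C_0$. With probability at least $0.9$,
$$\inf_t\mathcal R(x^t)\ge\frac{a_0}{8\lambda}=\frac{G^2}{8C_0^3\,\mu\,\Gamma^2}.$$
Taking $\Gamma=1$ proves (i). Under the hypothesis of (ii), the choice (10) is admissible, and it proves (ii). □
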